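\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}

\begin{frontmatter}
\title{On the ratio of uniquely decodable codes to all injective codes: a square-root Kraft inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniquely decodable codes over an $n$-letter alphabet with length distribution $L=(a_1,\ldots,a_m)$ exist if and only if $\sum_i n^{-a_i}\leq 1$. We ask when they are typical, and show that the relevant quantity is $\theta=\sum_i n^{-a_i/2}$. Suppose that the shortest length tends to infinity, that almost all codes with length distribution $L$ are injective, and that $\theta\to t$. Then almost all of these codes are uniquely decodable if $t<1$, and almost none if $t>1$. Nothing is assumed about the spacing of the lengths, and the estimates are uniform in $n$. For $t<1$ this gives an asymptotic formula for the ratio of prefix codes to uniquely decodable codes. We also prove that the infimum of the ratio of uniquely decodable codes to injective codes, over all $L$ with $\theta\leq t$ that satisfy Kraft's inequality, is positive for $t<1$ and zero for $t>1$. The case $t=1$ is left open.
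\end{abstract}

\begin{keyword}
uniquely decodable code\sep prefix code\sep random code\sep length distribution\sep Kraft's inequality\sep sharp threshold
\MSC[2020] 94A45\sep 68R15\sep 60C05
\end{keyword}
\end{frontmatter}

\section{Introduction and the results}

Let $X$ be an alphabet with $n\geq 2$ letters and let $L=(a_1,\ldots,a_m)$ be a sequence of positive integers. A {\it code} with {\it length distribution} $L$ is any sequence $(v_1,\ldots,v_m)$ with $v_i\in X^{a_i}$. It is {\it injective} if its words are distinct, {\it uniquely decodable} if different sequences of indices give different products $v_{i_1}\cdots v_{i_k}$, and a {\it prefix code} if $v_i$ is not a prefix of $v_j$ whenever $i\neq j$. These three classes are denoted by
$$
I_n(L)\supseteq UD_n(L)\supseteq PR_n(L).
$$
The Kraft--McMillan theorem \cite{McM} says that each of the last two is non-empty precisely when $\sigma_n(L):=\sum_i n^{-a_i}\leq 1$. We write $\mathcal{L}_n$ for the set of such $L$.

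Injective codes and prefix codes are easy to count. In particular, if $L\in\mathcal{L}_n$ is nondecreasing, then choosing the words one after another gives (see \cite[Section~2]{W1})
\begin{equation}\label{pr}
\frac{|PR_n(L)|}{n^{a_1+\ldots+a_m}}=\prod_{i=2}^m\Bigl(1-\sum_{j<i}n^{-a_j}\Bigr).
\end{equation}
Much less is known about $|UD_n(L)|$. For two words, Woryna proved the following.

\begin{theorem}[\cite{W2}, Theorem~5]
$|UD_n((a,b))|=n^{a+b}-n^{\gcd(a,b)}$.
\end{theorem}

He also found formulae for $L=(a,\ldots,a,b)$ with $a\mid b$ and for some sequences of length three \cite{W1,W3}. For general $L$, his lower bound in \cite{W2} for the ratio $\rho_{n,L}:=|PR_n(L)|/|UD_n(L)|$ is obtained by replacing $|UD_n(L)|$ with $|I_n(L)|$. This raises the question studied here, which does not seem to have been considered before: {\it for which $L$ does this replacement lose nothing asymptotically, or only a constant factor?} In other words, when is a typical injective code uniquely decodable?

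Let
$$
P_n(L):=\frac{|UD_n(L)|}{n^{a_1+\ldots+a_m}}
$$
be the probability that independent uniform words $v_i\in X^{a_i}$ form a uniquely decodable code. Let $r_a$ be the number of terms of $L$ equal to $a$, put $p_a:=r_an^{-a/2}$, and define
$$
\theta=\theta_n(L):=\sum_{i=1}^m n^{-a_i/2}=\sum_a p_a,\qquad
\kappa=\kappa_n(L):=\sum_a r_a^2n^{-a}=\sum_a p_a^2.
$$
The number $\kappa$ measures injectivity. With $\sigma=\sigma_n(L)\leq\kappa$, the expected number of pairs of equal words is $(\kappa-\sigma)/2$, and the usual birthday estimates give
\begin{equation}\label{inj}
1-\frac{\kappa}{2}\leq\frac{|I_n(L)|}{n^{a_1+\ldots+a_m}}\leq e^{-(\kappa-\sigma)/2}.
\end{equation}
Since $r^2\leq 2r(r-1)+1$, we also have $n^{-\min L}\leq\kappa\leq 2(\kappa-\sigma)+2n^{-\min L}$. Hence {\it $\kappa\to0$ if and only if $n^{\min L}\to\infty$ and almost all codes are injective.}

Our results show that the step from injectivity to unique decodability is governed by $\theta$. In Section~\ref{s2} we prove two lower bounds.

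\begin{theorem}\label{tA}
If $\theta<1$, then $P_n(L)\geq 1-14\kappa/(1-\theta)^3$.
\end{theorem}

\begin{theorem}\label{tB}
For every $t\in(0,1)$ there is $c(t)>0$ such that $P_n(L)\geq c(t)$ for all $n$ and $L$ with $\theta\leq t$.
\end{theorem}

If no length occurs exactly once, then (\ref{inj}) gives $P_n(L)\leq e^{-\kappa/4}$. For such $L$, with $\theta\leq t<1$, the error term in Theorem~\ref{tA} therefore has the right order. Our main result, proved in Section~\ref{s3}, is that the constant $1$ in these theorems is the true threshold, however the lengths are spaced.

\begin{theorem}\label{tC}
There are absolute constants $\kappa_0,\theta_0>0$ such that, for all $n$ and $L$:
\begin{itemize}
\item[(i)] if $\kappa\leq\kappa_0$ and $\theta\geq 1+\kappa^{1/7}$, then $P_n(L)\leq\exp(-\kappa^{-1/3})$;
\item[(ii)] if $\theta\geq\theta_0$, then $P_n(L)\leq\exp(-\theta^{1/4}/3)$.
\end{itemize}
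\end{theorem}

We have not optimized the exponents. Theorems~\ref{tA} and~\ref{tC}, together with (\ref{pr}) and (\ref{inj}), immediately give the following answer to our question.

\begin{corollary}\label{c1}
Along any sequence of pairs $(n,L)$ with $\kappa\to0$ and $\theta\to t\in[0,\infty]$, we have
$$
\frac{|UD_n(L)|}{|I_n(L)|}\longrightarrow
\begin{cases}1,&t<1,\\ 0,&t>1.\end{cases}
$$
If $t<1$ and the sequences $L$ are nondecreasing, then
$$
\rho_{n,L}=(1+O(\kappa))\prod_{i=2}^m\Bigl(1-\sum_{j<i}n^{-a_j}\Bigr).
$$
\end{corollary}

The condition $\kappa\to0$ cannot be dropped, because $UD_n(L)=I_n(L)$ for every constant $L$, whatever the value of $\theta$.

\begin{example}\label{ex}
Fix $n$ and $t>0$. Let $r_a=\lfloor tn^{a/2}/J\rfloor$ for $J<a\leq 2J$, and $r_a=0$ otherwise. Then $\theta\leq t$ and $\kappa\leq t^2/J$, and $\theta\to t$ as $J\to\infty$. By (\ref{pr}), the proportion of prefix codes among all codes is at most
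$$
\exp\left(-r_{J+1}r_{2J}n^{-J-1}\right)=\exp\left(-n^{J/2-O(\log J)}\right),
$$
and the same is true of their reversals, the suffix codes. So for $t<1$ almost every code is uniquely decodable, although prefix and suffix codes are doubly exponentially rare.
\end{example}

Theorem~\ref{tB}, together with Corollary~\ref{c1} applied to this example, yields a statement in which $\kappa$ does not appear.

\begin{corollary}\label{c2}
For every $n\geq2$, the infimum
$$
\zeta_n(t):=\inf\left\{\frac{|UD_n(L)|}{|I_n(L)|}\colon L\in\mathcal{L}_n,\ \theta_n(L)\leq t\right\}
$$
is positive for $0<t<1$ and equal to zero for $t>1$.
\end{corollary}

We also obtain an analogue of the noiseless coding theorem: choosing the code words at random doubles the optimal average length, up to a bounded error.

\begin{corollary}\label{c3}
Let $(f_1,\ldots,f_m)$ be a probability vector with positive entries and entropy $H=-\sum_i f_i\log_nf_i$. The minimum of $\sum_i f_ia_i$ over all $L$ with $P_n(L)\geq1/2$ differs from $2H$ by at most an absolute constant.
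\end{corollary}
\begin{proof}[of Corollary~\ref{c3}]
The lengths $a_i=\lceil 2\log_n(10/f_i)\rceil$ have average at most $2H+8$. They give $\theta\leq1/10$ and $\kappa\leq\theta^2$, so $P_n(L)>1/2$ by Theorem~\ref{tA}. Conversely, if $P_n(L)\geq1/2$, then Theorem~\ref{tC}(ii) bounds $\theta$ by an absolute constant, and Jensen's inequality gives $\sum_i f_ia_i\geq 2H-2\log_n\theta$.\qed
\end{proof}

For words of a single length, the exponent $1/2$ is that of the birthday problem. It is also the critical density in Gromov's model of random groups \cite{G} and in its semigroup version \cite{BGS}, where the random words form defining relations. Random words as generators are treated by Bassino, Nicaud and Weil \cite{BNW}, who show that exponentially large random tuples in a free group, of small enough density, freely generate a subgroup. Their criterion, the central tree property, is a prefix condition. Example~\ref{ex} shows that no criterion which forces a prefix or suffix code can reach the threshold $\theta=1$.

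Our proofs follow two factorizations of a word from left to right, as in the Sardinas--Patterson algorithm \cite{SP}. A relation among distinct words of total length $2N$ holds with probability $n^{-N}$, so each word contributes a factor $n^{-a_i/2}$. The difficulty is that the lengths may lie on many different scales. A relation may then need so many words that the short ones have to be repeated. For the lower bounds, we stop at the first repetition that destroys independence. For the upper bound, we construct many relations in which the cut points of the two factorizations stay far apart, and count only those whose main words meet every other relation.

We do not know whether $\zeta_n(1)>0$. For small $\kappa$, the limiting behaviour of $P_n(L)$ inside the window around $\theta=1$ left by Theorems~\ref{tA} and~\ref{tC} is also open.

\section{The lower bounds for $P_n(L)$ -- the proofs of Theorems~\ref{tA}, \ref{tB}}\label{s2}

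The following notions are used in both remaining sections. For positive integers $b_1,\ldots,b_k$, put $d_0:=0$ and $d_j:=|d_{j-1}-b_j|$. The sequence $(b_1,\ldots,b_k)$ is a {\it shape} if $d_j>0$ for $0<j<k$, and it is {\it closed} if moreover $d_k=0$.

We draw a shape as two rows of intervals, both starting at $0$. The first interval, of length $b_1$, goes in the upper row, and each later one is appended to the row which is currently shorter. Thus $d_j$ is the difference between the lengths of the rows after $j$ steps, and the two rows determine the shape. The $j$-th interval is {\it leading} if $b_j>d_{j-1}$, and {\it inner} otherwise. An inner interval lies opposite to, and within, the most recent leading one. If the $j$-th interval is leading and $j>1$, it overlaps the preceding leading interval in $d_{j-1}$ places.

A {\it pattern} is a sequence of indices $R=(i_1,\ldots,i_k)$ such that $(a_{i_1},\ldots,a_{i_k})$ is a shape. Its {\it weight} is $w(R):=\prod_j n^{-a_{i_j}/2}$. The {\it weight of a shape} is the total weight of its patterns, namely $\prod_j p_{b_j}$. If the shorter row has length $N$, then $\sum_j a_{i_j}=2N+d_k$, so
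\begin{equation}\label{wN}
n^{-N}=w(R)\,n^{d_k/2}.
\end{equation}

Write the word $v_{i_j}$ in the $j$-th interval. We say that $R$ {\it holds} if the rows agree wherever both are defined. Let $u_1,\ldots,u_s$ be the words in the leading intervals, and let $x_l$ be the product of the inner words lying within the $l$-th leading interval. Then $R$ holds if and only if
\begin{equation}\label{chain}
u_l=y_{l-1}x_ly_l\qquad(1\leq l\leq s)
\end{equation}
for some words $y_l$ with $y_0$ empty. In this case $\sum_l|y_{l-1}x_l|=N$, and we call the word $y_s$, of length $d_k$, the {\it tail} of $R$.

For the next lemma, let $S=\{i\colon a_i\leq a_0\}$ for some real $a_0\geq0$. Suppose that $(v_i)_{i\in S}$ is a fixed prefix code, and that the other words are independent and uniform. A pattern $R=(i_1,\ldots,i_k)$ is {\it fresh} if $k\geq2$, $i_1\neq i_2$, and the index of every leading interval lies outside $S$ and differs from all earlier indices of $R$. There are finitely many fresh patterns, since the number of leading intervals is at most $m$. For a fresh $R$, let $B_R$ be the event that $R$ holds and its tail is a prefix of some $v_i$ with $i\in S\cup\{i_1,\ldots,i_k\}$.

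\begin{lemma}\label{l1}
If none of the events $B_R$ occurs, then the code is uniquely decodable. Moreover, for a fresh pattern $R$ with $k$ terms and $d_k=d$,
$$
\Prob(B_R)\leq w(R)\min\left\{n^{d/2},\,(k+|S|)\,n^{-d/2}\right\}.
$$
\end{lemma}
\begin{proof}
If the code is not uniquely decodable, some infinite word has two factorizations with different first indices $i_1,i_2$, say with $a_{i_1}\geq a_{i_2}$. Then $v_{i_2}$ is a prefix of $v_{i_1}$. Hence $i_1\notin S$, since otherwise both indices would be in $S$. So $(i_1,i_2)$ is fresh. Continue to lay out the two factorizations in the two rows, and let $R$ be the longest fresh pattern obtained. If $R$ is closed, its tail is empty. Otherwise the next interval is leading, and its index is in $S$ or occurs in $R$; the tail is a prefix of the corresponding word. In both cases $B_R$ occurs.

For the estimate, reveal the words in this order: the factors of $x_1$, then $u_1$, the factors of $x_2$, then $u_2$, and so on. The index of $u_l$ is not in $S$ and does not occur earlier in $R$. Nor does it occur in $x_l$: the factors of $x_l$ are shorter than $u_l$, except when $R=(i_1,i_2)$ is closed, and then $i_1\neq i_2$. So $u_l$ is uniform at the moment when it is revealed, and it begins with $y_{l-1}x_l$ with probability $n^{-|y_{l-1}x_l|}$. Hence $R$ holds with probability $n^{-N}$.

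Given this event and the words revealed before $u_s$, the tail $y_s$ is uniform in $X^d$. For each $i\in S\cup\{i_1,\ldots,i_k\}$, at most one value of $y_s$ is a prefix of $v_i$. This includes the index of $u_s$ itself: we have $u_s=zy_s$ with $z$ known and non-empty, and if $y_s$ is a prefix of $zy_s$, then it is a prefix of $zzz\cdots$. Thus $\Prob(B_R)\leq n^{-N}\min\{1,(k+|S|)n^{-d}\}$, and (\ref{wN}) finishes the proof.\qed
\end{proof}

The first lower bound now follows from a union bound.
{
\renewcommand{\thetheorem}{\ref{tA}}
\begin{theorem}
If $\theta<1$, then $P_n(L)\geq 1-14\kappa/(1-\theta)^3$.
\end{theorem}
\addtocounter{theorem}{-1}
}
\begin{proof}[of Theorem~\ref{tA}]
Fix $k\geq2$ and $d\geq0$, and consider the shapes with $k$ terms and $d_k=d$. There are $k-1$ choices for the number of intervals in the upper row, and at most two for the signed difference of the row lengths. Once the lengths of all intervals except the first in each row are also chosen, the difference $g=b_1-b_2$ is determined. By the Cauchy--Schwarz inequality, $\sum_a p_{a+g}p_a\leq\kappa$. So these shapes have total weight at most $2(k-1)\kappa\theta^{k-2}$. Lemma~\ref{l1} with $S=\emptyset$ gives
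$$
1-P_n(L)\leq\sum_{k\geq2}\sum_{d\geq0}2k(k-1)\kappa\theta^{k-2}n^{-d/2}
=\frac{4\kappa}{(1-n^{-1/2})(1-\theta)^3}.
$$
Finally, $4/(1-2^{-1/2})<14$.\qed
\end{proof}

For the second bound we use the general form of the Lov\'asz local lemma \cite[Lemma~5.1.1]{AS}. Consider finitely many events $B$, each determined by some of a family of independent random variables, and write $B'\sim B$ if $B'\neq B$ and the two events share a variable. If numbers $z_B\in[0,1)$ satisfy $\Prob(B)\leq z_B\prod_{B'\sim B}(1-z_{B'})$ for every $B$, then the probability that no event occurs is at least $\prod_B(1-z_B)$.
{
\renewcommand{\thetheorem}{\ref{tB}}
\begin{theorem}
For every $t\in(0,1)$ there is $c(t)>0$ such that $P_n(L)\geq c(t)$ for all $n$ and $L$ with $\theta\leq t$.
\end{theorem}
\addtocounter{theorem}{-1}
}
\begin{proof}[of Theorem~\ref{tB}]
Put
$$
\lambda:=\frac{2}{1+t},\qquad K:=\sum_{k\geq1}k^2\lambda^kt^{k-1},\qquad \delta:=\left(\frac{1-t}{2K}\right)^2.
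$$
Here $K$ is finite because $\lambda t<1$, and $0<\delta<1$. Let $S=\{i\colon n^{-a_i/2}\geq\delta\}$, so that $|S|\leq1/\delta$. Since $\sigma\leq\theta<1$, there is a prefix code with lengths $(a_i)_{i\in S}$. The random words $(v_i)_{i\in S}$ coincide with it with probability at least $\delta^{2/\delta}$, and we condition on this event.

Taking the geometric mean of the two bounds in Lemma~\ref{l1}, we get
$$
\Prob(B_R)\leq w(R)\sqrt{k+|S|}\leq k\delta^{-1/2}w(R)
$$
for every fresh $R$ with $k$ terms. Set $z_R:=\lambda^kk\delta^{-1/2}w(R)$. For each $i\notin S$,
$$
\sum_{R\ni i}z_R\leq\delta^{-1/2}n^{-a_i/2}\sum_{k\geq 2}k^2\lambda^kt^{k-1}\leq K\sqrt\delta=1-\frac1\lambda.
$$
In particular $z_R\leq1/2$, as the first index of $R$ is not in $S$. The event $B_R$ depends only on the at most $k$ words whose indices are in $R$ and not in $S$. Hence $\prod_{B_{R'}\sim B_R}(1-z_{R'})\geq\lambda^{-k}$, and the local lemma applies. Since $\sum_Rz_R\leq K/\sqrt\delta$ and $1-z\geq4^{-z}$ on $[0,1/2]$, we may take $c(t)=\delta^{2/\delta}\,4^{-K/\sqrt\delta}$.\qed
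\end{proof}

\begin{remark}
The proof of Lemma~\ref{l1} excludes every infinite word with two factorizations. By the characterization recalled in \cite[Section~1]{W1}, Theorems~\ref{tA} and~\ref{tB} therefore hold also for the smaller class of codes with finite delay.
\end{remark}

\section{The upper bounds for $P_n(L)$ -- the proof of Theorem~\ref{tC}}\label{s3}

Up to and including Proposition~\ref{p1}, we assume that $A$ is a set of $J$ lengths such that
\begin{equation}\label{ass}
J^{-2}\leq p_a\leq1\quad(a\in A),\qquad \theta_A:=\sum_{a\in A}p_a\geq1+\tfrac12J^{-1/7},
\end{equation}
and that $J$ exceeds a suitable absolute constant. All implied constants are absolute. Put $h:=\lfloor(J/6)^{1/6}\rfloor$. We first choose the number $2k$ of words in a relation and the distance $D$ to be kept between cut points.

\begin{lemma}\label{l2}
There is $k\in\{h^3,hJ\}$ such that, with $D:=hk$,
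\begin{itemize}
\item[(i)] $A$ contains $3h^2$ elements at mutual distances at least $2D$;
\item[(ii)] the set $\Omega$ of all sums $\pm b_1\pm\ldots\pm b_j$ with $j\leq2k$ and $b_1,\ldots,b_j\in A$ satisfies $\log|\Omega|=O(kh^{-1}\log J)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $k=hJ$, condition (ii) follows from $|\Omega|\leq(4k+1)^J$. If (i) holds for this $k$ too, we are done.

Otherwise, a maximal subset of $A$ with mutual distances at least $2h^2J$ has fewer than $3h^2$ elements, and every element of $A$ is within $2h^2J$ of one of them. Take $k=h^3$. Then
$$
|\Omega|\leq(4k+1)^{3h^2}(8kh^2J+1),
$$
which gives (ii). Since $J\geq6h^6=3h^2\cdot2D$, we obtain (i) by taking every $2D$-th element of $A$ in increasing order.\qed
\end{proof}

Fix $k$, $D$ and $\Omega$ as in Lemma~\ref{l2}, and note that $h\mid k$ and $\sqrt J/3\leq k\leq J^2$. Call a shape with terms in $A$ {\it wide} if any two endpoints in different rows are at distance at least $D$. The two left ends of the rows are exempt from this condition as a pair, and so are the two right ends if the shape is closed.

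\begin{lemma}\label{l3}
The total weight $\mu$ of the wide closed shapes with $2k$ terms is at least $\exp(kJ^{-1/7}/2)$.
\end{lemma}
\begin{proof}
The rule for drawing a shape has the following consequence.
\begin{itemize}
\item[$(*)$] Apart from the right end of the longer row, no endpoint lies to the right of the end of the shorter row.
\end{itemize}
Call $(b_1,\ldots,b_k)\in A^k$ a {\it half} if $b_2\geq D$ and $d_j\geq D$ for $1\leq j\leq k$. Every half is wide, by induction on the number of steps. Indeed, the endpoint created at step $j$ is at distance $d_j$ from the end of the other row. For $j=2$, the only further endpoint of that row is $0$. For $j\geq3$, its further endpoints lie at least $D$ to the left of the new interval, by $(*)$ and the inductive hypothesis.

We build halves in $k/h$ blocks of $h$ steps. Remove the smallest element from the set in Lemma~\ref{l2}(i). This leaves a set $E\subseteq A$ of more than $2h^2$ elements, all greater than $D$. Fix $e_0\in E$.

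Suppose a block starts when the rows differ by $d\geq0$. Let $\alpha_1,\alpha_2,\ldots$ and $\alpha'_1,\alpha'_2,\ldots$ be independent random elements of $A$ with distribution $(p_a/\theta_A)_{a\in A}$. Given $e\in E$, use the lengths $e$ and $e_0$ in the first two steps of the block. In each of the other $h-2$ steps, use the next unused $\alpha_i$ if the row to be extended is the one that received $e$, and the next unused $\alpha'_j$ otherwise. (In case of a tie, extend the upper row.) For fixed $e$ these $h-2$ lengths are independent with distribution $(p_a/\theta_A)$, because the choice of the row depends only on the past.

Each difference arising in the block equals $|e-z|$, where $z$ is one of the at most $2h^2$ numbers
$$
d,\qquad d\pm e_0-(\alpha_1+\ldots+\alpha_i)+(\alpha'_1+\ldots+\alpha'_j)\quad(0\leq i,j\leq h-2).
$$
These numbers do not depend on $e$, and each of them satisfies $|e-z|<D$ for at most one $e\in E$. So for every outcome some $e\in E$ {\it succeeds}, in the sense that all $h$ differences are at least $D$. The successful blocks therefore have total weight
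$$
\sum_{e\in E}p_ep_{e_0}\theta_A^{h-2}\,\Prob(e\mbox{ succeeds})\geq J^{-4}\theta_A^{h-2}.
$$
If $F(d)$ denotes the total weight of the halves with $d_k=d$, it follows that $\sum_{d\in\Omega}F(d)\geq(J^{-4}\theta_A^{h-2})^{k/h}$.

Now take an ordered pair of halves with the same final difference $d$. Let the rows of the first end at $V$ and $V+d$. Reflect the second half and attach it so that its longer row continues the shorter row of the first, and vice versa. We get two rows of equal length. By $(*)$, the endpoints other than $V$ and $V+d$ are at most $V$ in the first half and at least $V+d$ in the second. Since $d\geq D$, the result is a wide closed shape with $2k$ terms. Its first $k$ terms form the first half, so the pair can be recovered from it. Hence
$$
\mu\geq\sum_{d\in\Omega}F(d)^2\geq\frac{(J^{-4}\theta_A^{h-2})^{2k/h}}{|\Omega|}.
$$
By (\ref{ass}) and Lemma~\ref{l2}(ii), this gives $\log\mu\geq(1-o(1))kJ^{-1/7}-O(kJ^{-1/6}\log J)$ as $J\to\infty$, which proves the lemma.\qed
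\end{proof}

Call an index, a word or an interval {\it long} if its length is at least $D$, and {\it short} otherwise. In a wide closed shape, every leading interval is long, and consecutive leading intervals overlap in at least $D$ places. Let $\mathcal{R}$ be the set of patterns with $2k$ terms whose shape is wide and closed, and in which no long index occurs twice. For $R\in\mathcal{R}$, let $\Lambda(R)$ be the set of its leading indices. Revealing the leading words one by one in (\ref{chain}), we see that
\begin{equation}\label{cond}
\Prob\bigl(R\mbox{ holds}\mid(v_i)_{i\notin\Lambda(R)}\bigr)=w(R).
\end{equation}
Each $a\in A$ with $a\geq D$ has $r_a\geq r:=J^{-2}n^{D/2}$. So, among the patterns of a given shape, the proportion that repeat a long index is at most $4k^2/r\leq1/2$. Therefore
\begin{equation}\label{W}
W:=\sum_{R\in\mathcal{R}}w(R)\geq\mu/2.
\end{equation}

Suppose that $R\in\mathcal{R}$ holds. Consider the triples $(i,i',e)$ in which $i\neq i'$ are long indices of $R$, $e\in\Omega$, $D\leq e\leq a_i$ and $e<a_{i'}$. Such a triple is an {\it overlap} if the last $e$ letters of $v_i$ form the same word as the first $e$ letters of $v_{i'}$. It is {\it visible} if these two segments lie exactly opposite each other in the drawing of $R$. For each $i$ there is at most one visible triple, since the interval of $i'$ must then contain the right end of the interval of $i$ in its interior. We say that $R$ is {\it clean} if all its overlaps are visible.

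\begin{lemma}\label{l4}
For every $R\in\mathcal{R}$, we have $\Prob(R\mbox{ is not clean}\mid R\mbox{ holds})\leq e^{-D/2}$.
\end{lemma}
\begin{proof}
Condition also on the short words. Short intervals are inner, so no two of them cover the same place, and each long index occurs only once. Hence the common word $z$ of the two rows has prescribed letters in the short intervals, and independent uniform letters in all other places, which we call {\it free}. The last $D$ places of a long interval are free: since the shape is wide, they lie within a single interval of the other row, which must be long.

If a given triple that is not visible is an overlap, then $z_\tau=z_{\tau+g}$ for the last $D$ places $\tau$ of the interval of $i$, where $g\neq0$ is fixed. These equations determine $D$ free letters from the remaining letters, so they hold with probability at most $n^{-D}$. There are at most $4k^2|\Omega|$ triples, and $4k^2|\Omega|n^{-D}\leq e^{-D/2}$ by Lemma~\ref{l2}(ii).\qed
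\end{proof}

\begin{proposition}\label{p1}
Under the assumption (\ref{ass}), for $J$ large enough, $P_n(L)\leq\exp(-J^{1/3})$.
\end{proposition}
\begin{proof}
For $R\in\mathcal{R}$, let $G_R$ be the event that $R$ holds, $R$ is clean, and the code $(v_i)_{i\notin\Lambda(R)}$ is uniquely decodable. Let $Y$ be the number of events $G_R$ that occur. A subcode of a uniquely decodable code is uniquely decodable, so (\ref{cond}) and Lemma~\ref{l4} give
\begin{equation}\label{first}
\Exp Y\geq W\bigl(P_n(L)-e^{-D/2}\bigr).
\end{equation}
We claim that
\begin{equation}\label{second}
\Exp Y^2\leq(4k^2+2)\,W.
\end{equation}

A pattern $R'\in\mathcal{R}$ that holds is a non-trivial relation, because its first two indices differ. Therefore, if both $G_R$ and $G_{R'}$ occur, then $R'$ contains an index from $\Lambda(R)$.

Fix $R$. Call the indices occurring in $R$ {\it old} and the others {\it new}. Condition on any values of the old words for which $R$ holds and is clean. Since $R$ holds with probability $w(R)$, it suffices to prove that the conditional expected number of $R'\in\mathcal{R}$ which meet $\Lambda(R)$ and for which $G_{R'}$ occurs is at most $4k^2+2$. We distinguish three cases. We use that there are at most $J^{2k}$ shapes, each of weight at most $1$, and that $k\log J=o(D)$.

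{\it Case 1: all leading indices of $R'$ are new.} By (\ref{cond}), $R'$ holds with conditional probability $w(R')$. Among all patterns of a given shape, the proportion that meet $\Lambda(R)$ is at most $4k^2/r$. This case thus contributes at most $4k^2J^{2k+2}n^{-D/2}\leq1$.

{\it Case 2: $R'$ has both new and old leading indices.} Define the {\it outline} of $R'$ to consist of its shape, its leading indices, and the indices of those inner intervals which lie within new leading intervals. Among the patterns $R'$ with a given outline, $G_{R'}$ occurs for at most one. Indeed, the missing indices give factorizations of specified factors of the old leading words over the code $(v_i)_{i\notin\Lambda(R')}$, which is determined by the outline and is uniquely decodable. So it is enough to count the outlines in which every new leading word agrees with the opposite row.

Choose the shape, decide which leading intervals are old, and choose their indices. This can be done in at most $J^{2k}(2k+1)^{2k}$ ways. Let $T$ be the total length of the new leading intervals and of the inner intervals within them. Since $r_a\leq n^{a/2}$ for $a\in A$, the outline can be completed in at most $n^{T/2}$ ways.

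Let $M$ be the number of places covered by new leading intervals. Each of these places imposes one equation, which involves a letter of a new leading word, and each such letter occurs in only one equation. So a given outline has the required agreement with conditional probability $n^{-M}$. Each of the $M$ places is counted twice in $T$, unless it lies opposite an old leading interval, in which case it is counted once. Some new leading interval is next to an old one and overlaps it in at least $D$ places. Hence $T\leq2M-D$, and this case contributes at most $J^{2k}(2k+1)^{2k}n^{-D/2}\leq1$.

{\it Case 3: all leading indices of $R'$ are old.} If $R'$ holds, then any two of its consecutive leading words form an overlap of $R$. This overlap is visible, because $R$ is clean. So the first leading index of $R'$ and the number of its leading intervals determine all its leading indices and all the words $y_l$ in (\ref{chain}), and therefore the words $x_l$ too. If $G_{R'}$ occurs, each $x_l$ has only one factorization over $(v_i)_{i\notin\Lambda(R')}$, and so $R'$ is determined. This case contributes at most $4k^2$.

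This proves (\ref{second}). Combining it with (\ref{first}) and $(\Exp Y)^2\leq\Exp Y^2$, and then using (\ref{W}) and Lemma~\ref{l3}, we get
$$
P_n(L)\leq e^{-D/2}+\sqrt{\frac{4k^2+2}{W}}\leq e^{-D/2}+4k\exp\left(-kJ^{-1/7}/4\right).
$$
Since $D\geq k$, $\sqrt J/3\leq k\leq J^2$ and $\frac12-\frac17>\frac13$, the right-hand side is at most $\exp(-J^{1/3})$ for large $J$.\qed
\end{proof}

It remains to find a suitable set $A$.
{
\renewcommand{\thetheorem}{\ref{tC}}
\begin{theorem}
There are absolute constants $\kappa_0,\theta_0>0$ such that, for all $n$ and $L$:
\begin{itemize}
\item[(i)] if $\kappa\leq\kappa_0$ and $\theta\geq 1+\kappa^{1/7}$, then $P_n(L)\leq\exp(-\kappa^{-1/3})$;
\item[(ii)] if $\theta\geq\theta_0$, then $P_n(L)\leq\exp(-\theta^{1/4}/3)$.
\end{itemize}
\end{theorem}
\addtocounter{theorem}{-1}
}
\begin{proof}[of Theorem~\ref{tC}]
(i) List the positive numbers $p_a$ in nonincreasing order as $p_{(1)},p_{(2)},\ldots$. Each is at most $\sqrt\kappa$, so the terms with $p_{(j)}<j^{-2}$ have sum at most
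$$
\int_0^\infty\min\{\sqrt\kappa,x^{-2}\}\,dx=2\kappa^{1/4}.
$$
For small $\kappa_0$ this is less than $\theta$, so there is a largest $J$ with $p_{(J)}\geq J^{-2}$. Let $A$ consist of the lengths corresponding to $p_{(1)},\ldots,p_{(J)}$. Then $J^{-2}\leq p_a\leq1$ on $A$, and
$$
\theta_A\geq1+\kappa^{1/7}-2\kappa^{1/4}\geq1+\tfrac12\kappa^{1/7}.
$$
The Cauchy--Schwarz inequality gives $1\leq\theta_A^2\leq J\kappa$, that is, $J\geq1/\kappa$. Thus (\ref{ass}) holds with $J$ large, and Proposition~\ref{p1} applies.

(ii) We may assume $\sigma\leq1$, since otherwise $P_n(L)=0$. Put $\gamma:=\theta^{-3/4}$. Suppose first that the numbers $p_a$ not exceeding $\gamma$ have sum at least $2$. Choose some of them with sum in $[2,3]$, and let $L'$ be the subsequence of $L$ formed by the corresponding lengths. Then $\theta_n(L')\geq2$ and $\kappa_n(L')\leq3\gamma$. For large $\theta_0$, part (i) gives
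$$
P_n(L)\leq P_n(L')\leq\exp\left(-(3\gamma)^{-1/3}\right)\leq\exp(-\theta^{1/4}/3).
$$
In the remaining case $\kappa\geq\gamma(\theta-2)\geq\theta^{1/4}-1$. Then (\ref{inj}) gives $P_n(L)\leq\exp(1-\theta^{1/4}/2)$, which is at most $\exp(-\theta^{1/4}/3)$ for large $\theta_0$.\qed
\end{proof}

\begin{thebibliography}{9}

\bibitem{AS} N.~Alon, J.~H.~Spencer, {\it The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{BNW} F.~Bassino, C.~Nicaud, P.~Weil, Generic properties of subgroups of free groups and finite presentations, in: {\it Algebra and Computer Science}, Contemp. Math. 677, Amer. Math. Soc., 2016.

\bibitem{BGS} G.~Blachar, B.~Greenfeld, M.~Shideler, Random semigroups \`a la Gromov, arXiv:2610.39673.

\bibitem{G} M.~Gromov, Asymptotic invariants of infinite groups, in: {\it Geometric Group Theory}, vol.~2, London Math. Soc. Lecture Note Ser. 182, Cambridge University Press, 1993.

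\bibitem{McM} B.~McMillan, Two inequalities implied by unique decipherability, IRE Trans. Inform. Theory 2 (1956) 115--116.

\bibitem{SP} A.~A.~Sardinas, G.~W.~Patterson, A necessary and sufficient condition for the unique decomposition of coded messages, IRE Convention Record, Part~8 (1953) 104--108.

\bibitem{W1} A.~Woryna, On the set of uniquely decodable codes with a given sequence of code word lengths, Discrete Math. 340 (2017) 51--57.

\bibitem{W2} A.~Woryna, On the ratio of prefix codes to all uniquely decodable codes with a given length distribution, Discrete Appl. Math. 244 (2018) 205--213.

\bibitem{W3} A.~Woryna, On the proportion of prefix codes in the set of three-element codes, arXiv:2005.00301.

\end{thebibliography}

\end{document}
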